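# Domain Arithmetic from Two Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that unpaired domains have a well-defined intersection, difference and union once every sample comes with a second, dependent view, such as the next frame of a video. The generator may be any invertible measurable map, and the latent variables may be discrete, continuous or infinite-dimensional. The reason is a unique factorization theorem. Under three nondegeneracy conditions, none of which can be dropped, a pair of random variables is a product of independent prime pairs in exactly one way, up to isomorphism. The primes are identifiable as functions of the data unless a Gaussian prime is repeated. We also show that encoders of unrestricted capacity that nearly optimize a simple objective perform nearly correct guided translation, and we determine exactly when this translation is unique.

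## 1. Introduction

In guided translation, a learner sees samples from two domains $A$ and $B$, with no correspondence between them. It must find what the domains share and what is specific to each. It then combines the shared part of one sample with the specific part of another.

Benaim, Khaitov, Galanti and Wolf [1] call the shared part the *intersection* of the domains and define it by maximizing entropy. They end by proposing an arithmetic in which any number of domains can be intersected, subtracted and united.

For such an arithmetic to exist, domains must behave like integers: two of them should have a common factor that contains every other common factor. For distributions of single images this is false, even on six points (Sec. 5).

We show that it becomes true when each sample has two dependent views. Both views belong to the same domain, so the domains remain unpaired. Every nondegenerate domain then has a unique prime factorization. Intersection is the greatest common divisor, difference is the quotient by it, and union is the least common multiple.

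The result needs no smoothness, metric, parametric family or knowledge of the latent dimensions. It is also stable. Small losses force the learned translation to be close to an exact one, whatever the capacity of the networks.

### 1.1. Previous Work

With one view and an unrestricted generator, independent latent variables are not identifiable [10]. Results for unpaired domains therefore add structure. Examples are linear generators [19, 20], a variability condition on the domain distributions [17], and orthogonality between the content and style directions of the generator [21]. We require a second view instead.

Dependence between frames or views is known to identify nonlinear independent components [5, 7, 9, 16]. These results give sufficient conditions for scalar sources with smooth densities and differentiable generators. We allow arbitrary blocks and measurable generators, prove that a decomposition into primes exists, and give a necessary and sufficient condition for identifying it.

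**Unique factorization.** McKenzie [14] proved refinement and factorization theorems for direct products of connected relations, including finite connected non-bipartite graphs. Our conditions (R2) and (R3) below are analogues of connectedness and of the absence of twin vertices. Evans and Molchanov [2] proved unique factorization for metric measure spaces under the $\ell_1$ product. Lytchak [13] proved it for proper metric spaces under the $\ell_2$ product. To our knowledge, no such theorem was known for general joint distributions, whose densities may vanish, be unbounded and have no continuity.

Two ideas in our proof come from source separation. Extended slow feature analysis [18] repeatedly extracts a slow feature and removes its nonlinear functions. Lemma 1 turns this idea into an exact linearization of all decompositions at once. Lemma 2 uses the Hessian of the log characteristic function [22]. It is a Hilbert space counterpart of the uniqueness theorem for linear independent subspaces [6].

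## 2. Problem Setup

All spaces are standard Borel, and maps and σ-algebras are taken modulo null sets. A **domain** is the law $\pi$ of a pair of views $(x,x')$, with marginals $\mu,\mu'$. An **isomorphism** of domains is a pair of invertible measurable maps, one for each view, that carries one law to the other. The product $A\otimes B$ is the law of $((a,b),(a',b'))$, where $(a,a')\sim A$ and $(b,b')\sim B$ are independent.

A **factorization** of a domain is an at most countable family of independent pairs $(x_i,x_i')$, called its parts, such that
$$\sigma(x)=\sigma(x_1,x_2,\dots),\qquad \sigma(x')=\sigma(x_1',x_2',\dots).$$
Parts that generate the same two σ-algebras are identified. A **splitting** is a factorization with two parts. A domain is **trivial** if both views are constant. It is **prime** if it is nontrivial and every splitting has a trivial part. We call $C$ a **factor** of $A$ if $A\cong C\otimes S$ for some $S$.

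In this notation, the generative model of [1], applied to each view, reads
$$A\cong C\otimes S_A,\qquad B\cong C\otimes S_B .$$
For example, $C$ may describe the pose of a face in two frames, $S_A$ the glasses and $S_B$ the smile. The isomorphisms are the generators.

We call a domain **regular** if it satisfies three conditions.

* **(R1) Density.** $\pi$ has a density $k$ with respect to $\mu\otimes\mu'$. This holds whenever the views are discrete or have finite mutual information.
* **(R2) Connected.** If $f(x)=f'(x')$ almost surely, then $f$ is constant. That is, the Gács–Körner common part of the views [4] is trivial.
* **(R3) Reduced.** $x$ is a function of the conditional law of $x'$ given $x$, and likewise with the views exchanged.

Informally, no feature is copied exactly between the views, and no feature is irrelevant to the other view. For instance, $(z,z+w)$ is regular whenever $z,w$ are independent and have positive densities on $\mathbb R^d$. It remains regular after any invertible measurable map is applied to each view.

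Entropy is infinite for continuous data, so we measure the **size** of a domain by the Rényi information
$$h(A)=-2\log\int\sqrt{k}\;d\mu\,d\mu' .$$
On regular domains it is finite, additive under products, and zero only for the trivial domain. By Jensen's inequality, encoding the views cannot increase it.

## 3. Method

Let each view lie in a compact metric space with distance $d$, such as $[0,1]^N$ with the $\ell_1$ distance. A **model** consists of common encoders $E^c_A,E^c_B$ with the same code space, separate encoders $E^s_A,E^s_B$, decoders $G_A,G_B$, and a corresponding set of maps for the second view. All are arbitrary measurable maps. Sharing encoders between domains or views is a special case.

Let $\mathbf c_A$ be the pair of common codes of the two views of a sample from $A$, and let $\mathbf s_A$ be the pair of separate codes. Define $\mathbf c_B,\mathbf s_B$ in the same way. For independent first views $a$ and $b$, the **guided translation** is
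$$\tau(a,b)=G_B\big(E^c_A(a),E^s_B(b)\big).$$
The second view is thus used only in training.

### 3.1. Adversarial Loss

The common codes should have the same law in both domains. The discriminator sees the codes of both views, and we use its optimal advantage:
$$\mathcal L_{adv}=\mathrm{TV}(\mathbb P_{\mathbf c_A},\mathbb P_{\mathbf c_B}).$$

### 3.2. Independence Loss

We impose independence explicitly, and do not need the zero loss of [1]:
$$\mathcal L_{ind}=\sum_{D\in\{A,B\}}\mathrm{TV}\big(\mathbb P_{(\mathbf c_D,\mathbf s_D)},\,\mathbb P_{\mathbf c_D}\otimes\mathbb P_{\mathbf s_D}\big).$$

### 3.3. Reconstruction Loss

The loss $\mathcal L_{recon}$ is the sum of $\mathbb E\,d\big(G_A(E^c_A(a),E^s_A(a)),a\big)$ and the three analogous terms for the other view and the other domain.

### 3.4. Full Objective

Let $\mathcal L=\mathcal L_{adv}+\mathcal L_{ind}+\mathcal L_{recon}$. For a large constant $\lambda$, the model minimizes
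$$\mathcal J_\lambda=\lambda\mathcal L-h(\mathbf c_A).$$

## 4. Theoretical Analysis

We summarize the results here. Appendix A contains the formal statements, and Appendices B–D contain the proofs.

**Definition 1 (Intersection, difference, union).** An intersection $A\cap B$ is a common factor of $A$ and $B$ that has every other common factor as a factor. A difference $A\setminus B$ satisfies $A\cong(A\cap B)\otimes(A\setminus B)$. A union $A\cup B$ is a regular domain that has $A$ and $B$ as factors and is a factor of every other such domain.

**Theorem 1 (Informal).** *Every regular domain is a product of at most countably many primes, uniquely up to isomorphism. Intersections, differences and unions of regular domains therefore exist and are unique. For large $\lambda$, every model that nearly minimizes $\mathcal J_\lambda$ nearly recovers the intersection, the two differences and the guided translation, up to symmetries of the domains.*

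The theorem does not assume that $A$ and $B$ follow a shared generative model. It shows that they always follow a canonical one, whose shared part may be trivial. For discrete regular domains of finite entropy, the intersection is also the common factor of maximal entropy, as envisaged in [1].

The proof has three steps.

1. Taking the square root of $k$ gives a new domain with the same splittings and with a spectral gap.
2. The gap yields features, depending only on the domain, on which every splitting acts as an orthogonal projection. The reason is that a product of features from two independent parts is strictly less predictable from the other view than either feature alone. It is therefore a function of features that were already extracted.
3. Two such projections can fail to commute only on a Gaussian factor.

## 5. Ablation Study

We remove each condition in turn and show that unique factorization fails.

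**Without (R2) or without (R3).** Let $x$ take finitely many values. Taking $x'=x$ violates only (R2), and taking $x'$ constant violates only (R3). In both cases the splittings are those of the single variable $x$, which is the setting of [1].

Fix $0<q<1$, and let $[n_1,n_2,\dots]$ denote the law with weights proportional to $q^{n_1},q^{n_2},\dots$. The polynomial identity behind the example of Nakayama and Hashimoto [15] gives
$$A:=[0,1,2,3,4,5]\cong[0,1,2]\otimes[0,3]\cong[0,1]\otimes[0,2,4].$$
These are two different prime factorizations. Let $B=[0,1,2]\otimes[0,1]$. Both $[0,1,2]$ and $[0,1]$ are common factors of $A$ and $B$. An intersection would therefore have six atoms, forcing $A\cong B$. But $B$ has two atoms of equal mass and $A$ does not. Hence no intersection exists.

Even when a single-view intersection exists, the losses need not identify it. If $A$ is uniform on six points and $B$ on four, the largest common code is a fair bit. Every balanced bit of $a$ can serve, with zero losses and the same entropy for the separate code. Thus the conclusion in [1] that the learned common code is a function of the true one does not hold as stated. Its proof uses the pair formed by the two codes, whose law may differ between the domains.

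**Without (R1).** We adapt Fournier's metric example [3]. Let $\mathbb S$ be the compact dual of the discrete group $\mathbb Q$, with characters $\chi_q$. Let $x$ be uniform on $\mathbb S$. Obtain $x'$ by adding the element $q\mapsto e^{iq\sqrt t\,w}$, where $w$ is an independent standard normal variable. Call this domain $D_t$.

Conditional expectation from either view to the other multiplies $\chi_q$ by $e^{-tq^2/2}$. This operator has dense range and preserves the norm only of constants, so (R2) and (R3) hold.

The domain $D_t$ is prime. Otherwise its two parts would supply eigenfunctions $\operatorname{Re}(\alpha\chi_p)$ and $\operatorname{Re}(\beta\chi_q)$ of the squared operator, with $p,q>0$, whose product has eigenvalue $e^{-t(p^2+q^2)}$. This is impossible, because the product contains the frequency $p+q$.

The automorphism $(p,q)\mapsto(p+q,p-q)$ of $\mathbb Q^2$ doubles $p^2+q^2$. Hence $D_1\otimes D_1\cong D_2\otimes D_2$. However, $D_1\not\cong D_2$, since the irrationality of $\sqrt2$ makes their singular values different.

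## 6. Conclusions

The domain arithmetic proposed in [1] fails for single views and holds for all regular pairs of views. Its intersection and differences can be learned from unpaired data without restricting the encoders.

The guarantees have three limits. They concern near-optimal models and do not say how to find them efficiently. The tolerance on the losses depends on the domains and is not explicit. Finally, the union is determined as a latent domain, while its rendering in pixels is not, because the data do not constrain a generator on combinations that never occur.

## References

[1] S. Benaim, M. Khaitov, T. Galanti, L. Wolf. Domain intersection and domain difference. ICCV, 2019.

[2] S. N. Evans, I. Molchanov. The semigroup of metric measure spaces and its infinitely divisible probability measures. Trans. AMS, 2017.

[3] G. Fournier. On a problem of S. Ulam. Proc. AMS, 1971.

[4] P. Gács, J. Körner. Common information is far less than mutual information. Probl. Control Inf. Theory, 1973.

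[5] L. Gresele, P. Rubenstein, A. Mehrjou, F. Locatello, B. Schölkopf. The incomplete Rosetta Stone problem: identifiability results for multi-view nonlinear ICA. UAI, 2019.

[6] H. Gutch, F. Theis. Uniqueness of linear factorizations into independent subspaces. J. Multivariate Anal., 2012.

[7] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. NeurIPS, 2021.

[8] H. O. Hirschfeld. A connection between correlation and contingency. Proc. Cambridge Philos. Soc., 1935.

[9] A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. AISTATS, 2017.

[10] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks, 1999.

[11] S. Kakutani. On equivalence of infinite product measures. Ann. of Math., 1948.

[12] H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. Biometrika, 1957.

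[13] A. Lytchak. A question of Ulam and a theorem of de Rham. arXiv:2610.00200, 2026.

[14] R. McKenzie. Cardinal multiplication of structures with a reflexive relation. Fund. Math., 1971.

[15] T. Nakayama, J. Hashimoto. On a problem of G. Birkhoff. Proc. AMS, 1950.

[16] A. Schell, H. Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. Ann. Statist., 2023.

[17] S. Shrestha, X. Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. ICLR, 2025.

[18] H. Sprekeler, T. Zito, L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. JMLR, 2014.

[19] N. Sturma, C. Squires, M. Drton, C. Uhler. Unpaired multi-domain causal representation learning. NeurIPS, 2023.

[20] S. Timilsina, S. Shrestha, X. Fu. Identifiable shared component analysis of unpaired multimodal mixtures. NeurIPS, 2024.

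[21] S. Timilsina, H.-S. Nguyen, S. Shrestha, X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.

[22] A. Yeredor. Blind source separation via the second characteristic function. Signal Processing, 2000.

## A. Theoretical Analysis

Let $T:L^2(\mu')\to L^2(\mu)$ be the operator $Tf=\mathbb E[f(x')\mid x]$. Its norm $\rho$ on the mean-zero functions $L^2_0$ is the *maximal correlation* [8]. Condition (R3) says that the ranges of $T$ and $T^*$ generate $\sigma(x)$ and $\sigma(x')$.

A domain is *Gaussian* if it is isomorphic to a jointly Gaussian pair of finite or infinite sequences. For $0<t<1$, let $N_t$ be the standard bivariate normal domain with correlation $t$.

Our first theorem does not require a density.

**Theorem 2 (Refinement).** *Every reduced domain with $\rho<1$ splits into a Gaussian part and a part $Z$, either of which may be trivial, such that:*

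1. *Every splitting of the domain combines a splitting of the Gaussian part with a splitting of $Z$.*
2. *Any two splittings of $Z$ arise from one factorization $(Z_{ij})_{i,j\in\{1,2\}}$, by grouping its parts according to $i$ and according to $j$.*

**Theorem 3 (Domain arithmetic).** *Let $A$ be regular.*

1. *$A$ has a factorization into primes, all of which are regular.*
2. *For each prime $\Pi$, the number $m_A(\Pi)$ of parts isomorphic to $\Pi$ is finite. This number, and the σ-algebras that these parts jointly generate in each view, do not depend on the factorization.*
3. *The parts that are not isomorphic to any $N_t$ are the same in every prime factorization. The whole factorization is unique up to order if and only if $m_A(N_t)\le1$ for all $t$.*
4. *We have $m_{A\otimes B}=m_A+m_B$ and $h(A)=\sum_\Pi m_A(\Pi)h(\Pi)$. The map $A\mapsto m_A$ is a bijection from isomorphism classes of regular domains onto the functions $m$, from classes of regular primes to $\{0,1,2,\dots\}$, with $\sum_\Pi m(\Pi)h(\Pi)<\infty$.*

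In particular, $A$ is a factor of $B$ exactly when $m_A\le m_B$. The objects of Definition 1 are therefore given by
$$m_{A\cap B}=\min(m_A,m_B),\qquad m_{A\setminus B}=(m_A-m_B)_+,\qquad m_{A\cup B}=\max(m_A,m_B).$$
The same formulas give the intersection of any nonempty family and the union of any finite family, and the distributive laws hold. The intersection is the unique common factor of maximal size.

Call a model **exact** if $\mathcal L=0$ and $h(\mathbf c_A)=h(A\cap B)$. By Thm. 3, exact models exist. In each of them, the laws of $\mathbf c_A,\mathbf s_A,\mathbf s_B$ are isomorphic to $A\cap B$, $A\setminus B$ and $B\setminus A$. Any two exact models thus differ only by automorphisms of $A$ and $B$ and by relabeling the codes.

**Theorem 4 (Recovery).** *Let $A,B$ be regular and let $C=A\cap B$.*

1. *Every sequence of models with $\mathcal L\to0$ and $\liminf h(\mathbf c_A)\ge h(C)$ has a subsequence that converges to an exact model, in the following sense. The conditional expectation given each learned code converges strongly in $L^1$ to that given the exact code, and the translations satisfy $\mathbb E\,d(\tau_n(a,b),\tau(a,b))\to0$.*
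2. *All exact models have the same translation if and only if $C$ has no nontrivial automorphism and shares no prime with $A\setminus B$ or $B\setminus A$.*
3. *For each $\lambda$ there is an estimator, using only $m$ i.i.d. two-view samples from each domain, with the following property. For every $\eta>0$ and every $\lambda\ge\lambda_0(A,B,\eta)$, with probability tending to one as $m\to\infty$, its translation is within expected distance $\eta$ of that of an exact model.*

We use two elementary facts throughout.

**(F1)** Let $\mathcal A_1,\mathcal A_2$ be independent σ-algebras and let $\mathcal B_i\subset\mathcal A_i$. For integrable $\mathcal A_1$-measurable $f$, we have $\mathbb E[f\mid\mathcal B_1\vee\mathcal B_2]=\mathbb E[f\mid\mathcal B_1]$. In particular, $\mathcal B_1\vee\mathcal B_2=\mathcal A_1\vee\mathcal A_2$ forces $\mathcal B_i=\mathcal A_i$.

**(F2)** Each of (R1)–(R3) passes to the parts of a splitting. This is immediate for (R1) and (R2). For (R3), the conditional law of $x'$ given $x$ is the product of the conditional laws of $x_i'$ given $x_i$, and (F1) applies.

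## B. Proof of Thm. 2

In this section the domain is reduced and $\rho<1$.

**Lemma 1 (Linearization).** *There are mutually orthogonal closed subspaces $W_1,W_2,\dots$ of $L^2_0(\mu)$ that together generate $\sigma(x)$ and satisfy, for every splitting,*
$$W_j=\big(W_j\cap L^2(x_1)\big)\oplus\big(W_j\cap L^2(x_2)\big).$$
*If $T$ is compact, each $W_j$ is finite-dimensional.*

*Proof.* Let $K=TT^*$ and fix $r\in(0,1)$ with $r\ge\rho^2$. For $j\ge0$, let $U_j$ be the spectral subspace of $K$ for $(r^{j+1},1]$, and let $\mathcal F_j=\sigma(U_j)$. Then $U_0$ consists of the constants. For $j\ge1$, define
$$W_j=\overline{\{f-\mathbb E[f\mid\mathcal F_{j-1}]:f\in U_j\}}.$$
These spaces are mutually orthogonal, and $\mathcal F_j=\mathcal F_{j-1}\vee\sigma(W_j)$. The union of the $U_j$ is dense in the closure of the range of $T$, so by (R3) the $W_j$ generate $\sigma(x)$. If $T$ is compact, then $\dim W_j\le\dim U_j<\infty$.

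Now fix a splitting. Then $L^2(\mu)=L^2(x_1)\otimes L^2(x_2)$ and $K=K_1\otimes K_2$. Here $K_i$ is the restriction of $K$ to $L^2(x_i)$, so its spectrum on $L_0^2(x_i)$ lies in $[0,r]$. Define $U^i_j,\mathcal F^i_j,W^i_j$ from $K_i$, with the same $r$.

The operator $K$ preserves each summand of
$$\mathbb R\oplus L^2_0(x_1)\oplus L^2_0(x_2)\oplus\big(L^2_0(x_1)\otimes L^2_0(x_2)\big).$$
If $\lambda_1,\lambda_2\in[0,r]$ and $\lambda_1\lambda_2>r^{j+1}$, then $\lambda_1,\lambda_2>r^j$. The joint spectral theorem on the last summand therefore gives
$$U^1_j+U^2_j\;\subset\;U_j\;\subset\;U^1_j+U^2_j+\big(U^1_{j-1}\otimes U^2_{j-1}\big).\tag{1}$$
It follows that $\mathcal F_j=\mathcal F^1_j\vee\mathcal F^2_j$ for every $j$.

The tensor term in (1) is thus $\mathcal F_{j-1}$-measurable and contributes nothing to $W_j$. For $f\in U^i_j$, (F1) gives $\mathbb E[f\mid\mathcal F_{j-1}]=\mathbb E[f\mid\mathcal F^i_{j-1}]$. Hence $W_j=W^1_j\oplus W^2_j$. ∎

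For $N_t$, the operator $K$ has eigenvalue $t^{2n}$ on the $n$th Hermite polynomial [12]. Taking $r=t^2$ gives $W_1=\mathbb Rx$. So in any splitting $x$ belongs to one part, and the other part is trivial by (F2). Thus $N_t$ is prime.

**Splittings as projections.** Construct $W_j'$ in the same way for the second view. Form the Hilbert direct sum
$$V=\Big(\bigoplus_jW_j\Big)\oplus\Big(\bigoplus_jW_j'\Big),$$
and let $J$ be the projection onto the first summand. For $z=(f,f')\in V$, put
$$\xi(z)=f(x)+f'(x'),\qquad\varphi(z)=\mathbb E\,e^{i\xi(z)}.$$
Let $\mathcal P$ be the set of orthogonal projections $P$ on $V$ that commute with $J$ and satisfy
$$\varphi(z)=\varphi(Pz)\,\varphi(P^\perp z)\quad\text{for all }z,\qquad P^\perp:=I-P.\tag{2}$$

By Lemma 1, a splitting gives an element of $\mathcal P$, namely the projection onto the pairs $(f,f')\in V$ that depend only on its first part. Conversely, for $P\in\mathcal P$, the functions in $PV$ and in $P^\perp V$ generate the two parts of a splitting, since (2) expresses their independence. By (F1) and the orthogonality of independent centered functions, these two constructions are inverse to each other.

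The set $\mathcal P$ is closed under complements. Since $\varphi$ is continuous, it is closed under strong limits. If $P,Q\in\mathcal P$ commute, then
$$\varphi(z)=\varphi(PQz)\,\varphi(PQ^\perp z)\,\varphi(P^\perp z).$$
Applying this also to $(I-PQ)z$ shows that $PQ\in\mathcal P$. Hence $\mathcal P$ is closed under sums of orthogonal families.

Factorizations therefore correspond to orthogonal families in $\mathcal P$ with sum $I$. Prime parts correspond to minimal nonzero elements of $\mathcal P$.

**Lemma 2 (Noncommutativity is Gaussian).** *Let $\Gamma$ be the closed span of the ranges of all operators*
$$w=R_1\cdots R_l\,PQP^\perp,\qquad l\ge0,\quad P,Q,R_1,\dots,R_l\in\mathcal P.\tag{3}$$
*The projection $P_\Gamma$ onto $\Gamma$ belongs to $\mathcal P$ and commutes with all of $\mathcal P$. The variables $\xi(g)$, $g\in\Gamma$, are jointly Gaussian. The elements of $\mathcal P$ commute on $\Gamma^\perp$.*

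*Proof.* The space $\Gamma$ is invariant under $J$ and under every element of $\mathcal P$, so $P_\Gamma$ commutes with them. Both $PQP^\perp$ and $P^\perp QP$ map $\Gamma^\perp$ into $\Gamma\cap\Gamma^\perp=0$. Thus $PQ=PQP=QP$ on $\Gamma^\perp$.

The map $\xi:V\to L^2(\pi)$ is bounded. So $\varphi$ is twice continuously differentiable on finite-dimensional subspaces, and its first and second derivatives at each point are bounded linear and bilinear forms on $V$.

For $z\in\Omega:=\{\varphi\ne0\}$, let $\ell(z)$ and $\Lambda(z)$ be the gradient and Hessian of a local branch of $\log\varphi$. They are a vector and an operator in the complexification of $V$, with the inner product extended bilinearly. We have $\ell(0)=0$ and $\Lambda(0)=-\Sigma$, where $\Sigma$ is the covariance operator of $\xi$.

Let $P\in\mathcal P$. By (2), $P\Omega\subset\Omega$, and differentiation gives
$$\ell(z)=P\ell(Pz)+P^\perp\ell(P^\perp z),\qquad \Lambda(z)=P\Lambda(Pz)P+P^\perp\Lambda(P^\perp z)P^\perp .$$
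Using these identities at $z$ and at $Pz$, we obtain
$$P\ell(z)=\ell(Pz),\qquad P\Lambda(z)=\Lambda(z)P=\Lambda(Pz)P.\tag{4}$$
In particular, $\Sigma$ commutes with $\mathcal P$ and preserves $\Gamma$. By (4),
$$\Lambda(z)PQP^\perp=\Lambda(Pz)PQP^\perp=PQ\,\Lambda(Pz)P^\perp=PQ\,\Lambda(0)P^\perp=-\Sigma PQP^\perp .$$
Both $\Lambda(z)$ and $\Sigma$ commute with the $R_i$. Hence $\Lambda(z)=-\Sigma$ on $\Gamma$, for every $z\in\Omega$.

Fix $g\in\Gamma$ and consider the maximal interval around $0$ on which $\varphi(tg)\ne0$. Integration along it gives
$$\ell(tg)=-t\Sigma g,\qquad\varphi(tg)=e^{-t^2\langle\Sigma g,g\rangle/2}.$$
By continuity, the interval is all of $\mathbb R$. So $\xi$ is Gaussian on $\Gamma$, and $\ell(g)=-\Sigma g$.

It remains to prove independence, allowing for zeros of $\varphi$. For $w$ as in (3), the adjoint $w^*=P^\perp QPR_l\cdots R_1$ also has range in $\Gamma$. For $z\in\Omega$, (4) then gives
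$$w^*\ell(z)=\ell(w^*z)=-\Sigma w^*z=-w^*\Sigma z.$$
Thus $\langle\ell(z),g\rangle=-\langle z,\Sigma g\rangle$ for all $z\in\Omega$ and $g\in\Gamma$.

Now take any $z\in\Gamma^\perp$ and $g\in\Gamma$. The $C^1$ function
$$F(t)=\varphi(z+tg)\,e^{t^2\langle\Sigma g,g\rangle/2}$$
has zero derivative wherever it is nonzero. So $F^2$ is constant, and by continuity so is $F$. Hence $\varphi(z+g)=\varphi(z)\varphi(g)$, that is, $P_\Gamma\in\mathcal P$. ∎

*Proof of Thm. 2.* Take the splitting given by $P_\Gamma$. Every $P\in\mathcal P$ is the sum of $PP_\Gamma$ and $PP_\Gamma^\perp$, both in $\mathcal P$. This proves the first claim. If $P,Q\le P_\Gamma^\perp$, they commute, and the four products of $P$ or $P_\Gamma^\perp-P$ with $Q$ or $P_\Gamma^\perp-Q$ give the required factorization. ∎

## C. Proof of Thm. 3

A regular domain need not have a compact operator $T$, and it may have $\rho=1$. The next lemma removes both difficulties.

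**Lemma 3 (Square root).** *For every regular $\pi$ there is a regular law $\tilde\pi$ with the same null sets and the same factorizations, whose operator $\tilde T$ is compact and whose maximal correlation is less than one. A part that is $N_t$ under $\tilde\pi$ is isomorphic to $N_{2t/(1+t^2)}$ under $\pi$.*

*Proof.* Let $\Theta:L^2(\mu')\to L^2(\mu)$ be the operator with kernel $\sqrt k$. It is Hilbert–Schmidt, because $\int k=1$. Let $\theta=\|\Theta\|$, and choose unit vectors $u,v$ with $\langle u,\Theta v\rangle=\theta$. Taking absolute values, we may assume $u,v\ge0$. Then $\Theta v=\theta u$ and $\Theta^*u=\theta v$.

These equations show that the events $\{u(x)=0\}$ and $\{v(x')=0\}$ agree $\pi$-almost surely. By (R2), $u,v>0$. Define
$$d\tilde\pi=\theta^{-1}u(x)\sqrt{k(x,x')}\,v(x')\,d\mu\,d\mu' .$$
This law has marginals $u^2\mu$ and $v^2\mu'$, and density $\tilde k=\sqrt k/(\theta uv)$ with respect to their product. It is equivalent to $\pi$, so it is connected.

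Its conditional law given $x$ is proportional to $v\sqrt{k(x,\cdot)}\,\mu'$. Dividing the density by $v$, squaring and normalizing recovers $k(x,\cdot)$. The same holds for the other view, so $\tilde\pi$ is reduced.

The operator $\tilde Tf=\Theta(vf)/(\theta u)$ equals $\Theta/\theta$ up to unitary maps, and is therefore compact. Its maximal correlation is attained, so by (R2) it is less than one. In particular, $\theta$ is a simple singular value and the nonnegative pair $(u,v)$ is unique.

Suppose that $\pi$ splits. Then $\Theta=\Theta_1\otimes\Theta_2$. By uniqueness, $u$ and $v$ are the tensor products of the corresponding functions of the parts. So $\tilde\pi$ splits in the same way. For the converse, observe that
$$d\pi=\theta^2\,\tilde k\,d\tilde\pi.$$
If $\tilde\pi=\tilde\pi_1\otimes\tilde\pi_2$, then $\pi=\pi_1\otimes\pi_2$ with $\pi_i\propto\tilde k_i\tilde\pi_i$.

A generating family is a factorization exactly when each part is independent of all the others together. Hence the factorizations also coincide. Finally, if $\tilde\pi_1=N_t$, then $\tilde k_1\tilde\pi_1$ has Lebesgue density proportional to
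$$\exp\Big(-\frac{(1+t^2)(x^2+x'^2)-4txx'}{2(1-t^2)}\Big),$$
whose correlation is $2t/(1+t^2)$. ∎

*Proof of Thm. 3.* Construct $V,\mathcal P,\Gamma,\Sigma$ for $\tilde\pi$. By Lemma 3, they describe the factorizations and prime parts of $\pi$ as well. The space $V$ is the orthogonal sum of the finite-dimensional spaces $W_j\oplus W_j'$, each invariant under $\mathcal P$.

**Existence.** Let $0\ne P\in\mathcal P$, and choose one of these spaces, $W$, with $PW\ne0$. Consider the projections $Q\in\mathcal P$ with $Q\le P$ and $QW\ne0$. The infimum of a chain of such projections is a strong limit, so it lies in $\mathcal P$. It is nonzero on $W$, because $\dim W<\infty$. By Zorn's lemma there is a minimal such $Q$.

If $R\in\mathcal P$ and $0\ne R<Q$, then $R$ or $Q-R$ would contradict this minimality. So every nonzero element of $\mathcal P$ dominates a minimal nonzero element. A maximal orthogonal family of minimal elements therefore sums to $I$. It is at most countable, since $V$ is separable. With (F2), this proves part 1.

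**Uniqueness outside $\Gamma$.** Let $(P_i)$ be any prime factorization. Since $P_iP_\Gamma\in\mathcal P$, each $P_i$ lies under $P_\Gamma$ or under $P_\Gamma^\perp$.

Let $Q\le P_\Gamma^\perp$ be any minimal element. It commutes with all $P_i$, and $QP_i\ne0$ for some $i$. Then $Q=QP_i=P_i$. The parts under $P_\Gamma^\perp$ are therefore exactly the minimal elements under $P_\Gamma^\perp$, whatever the factorization.

**Uniqueness inside $\Gamma$.** The operator $\Sigma-I$ exchanges the two summands of $V$, and its blocks are compressions of $\tilde T$ and $\tilde T^*$. So it is compact.

Let $P_i\le P_\Gamma$. If $\Sigma-I$ vanished on $P_iV$, the two Gaussian views of this part would be independent, and the part would be trivial by (F2). Hence $\Sigma-I$ has an eigenvector $(f,f')\in P_iV$ with eigenvalue $t\ne0$. Changing the sign of $f'$, we may assume $t>0$.

The plane spanned by $(f,0)$ and $(0,f')$ is invariant under $J$ and $\Sigma$. Uncorrelated jointly Gaussian variables are independent, and $P_\Gamma\in\mathcal P$, so the projection onto this plane lies in $\mathcal P$. By minimality the plane is $P_iV$. The part is thus $N_t$ under $\tilde\pi$, and
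$$P_iV\subset\Gamma_t:=\Gamma\cap\ker\big((\Sigma-I)^2-t^2I\big).$$

The spaces $\Gamma_t$ are mutually orthogonal. In every prime factorization, the planes with parameter $t$ therefore add up to $\Gamma_t$, and their number is $\frac12\dim\Gamma_t$. The map $t\mapsto2t/(1+t^2)$ is injective on $(0,1)$. This proves part 2 apart from finiteness, and all of part 3 apart from necessity.

For necessity, suppose that $N_t$ occurs twice. Rotating the two copies by $45^\circ$ in both views gives a different prime factorization.

**Multiplicities.** Let $k_i$ be the densities of the parts under $\pi$. The martingale $k_1\cdots k_n$ converges to $k$ in $L^1(\mu\otimes\mu')$, so $h(A)=\sum_ih(\Pi_i)$, where $\Pi_i$ is the $i$th part. Since $h(A)<\infty$ and $h(\Pi_i)>0$, all multiplicities are finite.

Conversely, let $\Pi_i$ be regular domains with $\sum_ih(\Pi_i)<\infty$. We check that their product is regular.

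For (R1) we use Kakutani's argument [11]. The functions $\sqrt{k_1\cdots k_n}$ are Cauchy in $L^2$, since the squared distance between the $n$th and the $l$th is $2-2\exp(-\frac12\sum_{n<i\le l}h(\Pi_i))$. The square of their limit is a density for the product.

For (R2), let $f(x)=f'(x')$. Fixing all parts except the $i$th shows that $f$ does not depend on $x_i$. This holds for each $i$, so $f$ is constant by the zero–one law.

For (R3), the conditional law of $x'$ given $x$ determines that of $x_i'$ given $x_i$, and hence determines each $x_i$. The other view is symmetric.

Part 4 now follows from parts 1 and 2. ∎

## D. Proof of Thm. 4

We use two more elementary facts. Here $\|\cdot\|$ is the total variation norm on measures.

**(F3)** Let $f_n,g_n$ be probability densities with respect to probability measures $p_n,q_n$. If $\|p_n-q_n\|\to0$ and $\|f_np_n-g_nq_n\|\to0$, then $f_n-g_n\to0$ in $p_n$-probability. Indeed, for every $R>0$,
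$$\int_{\{g_n\le R\}}|f_n-g_n|\,dp_n\le\|f_np_n-g_nq_n\|+R\|p_n-q_n\|,$$
while $p_n(g_n>R)\le1/R+\|p_n-q_n\|$.

**(F4)** Suppose that $(u_n,v_n)\to(u,v)$ in law on Polish spaces, and that the two marginal laws do not depend on $n$. Then $(\phi(u_n),\psi(v_n))\to(\phi(u),\psi(v))$ in law for all measurable maps $\phi,\psi$ into Polish spaces. To see this, test against products of bounded functions, and approximate each by a bounded continuous function in $L^1$ of its fixed marginal. In particular, measurable maps preserve convergence in probability of identically distributed variables.

**Lemma 4 (Approximate splittings converge).** *Consider a regular domain and codes $(x_i^n,x_i'^n)$, $i=1,2$, whose reconstruction and independence losses tend to zero. Along a subsequence, there is a splitting $(x_i,x_i')$ such that:*

* *Each $x_i$ is a limit in probability of functions of $x_i^n$, and $\mathbb E[\,\cdot\mid x_i^n]\to\mathbb E[\,\cdot\mid x_i]$ strongly in $L^1$. The same holds for the second view.*
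* *The density $k_i^n$ of $(x_i^n,x_i'^n)$ with respect to the product of its marginals, regarded as a function of $(x,x')$, converges in $L^1(\mu\otimes\mu')$ to the density of $(x_i,x_i')$.*

*Proof.* We work in $L^1(\mu\otimes\mu')$. Let $M_i^n$ and $M^n$ be the conditional expectations in the first variable, given $x_i^n$ and given $(x_1^n,x_2^n)$. Primed operators act on the second variable, and they commute with the unprimed ones. Then $k_i^n=M_i^nM_i'^nk$.

The reconstruction loss gives $M^nf\to f$ for continuous $f$. Hence $M^n$ and $M'^n$ converge strongly to the identity, and $M^nM'^nk\to k$.

Apply (F3) with $p_n$ the law of the four codes under $\mu\otimes\mu'$, with $q_n$ the product of their four marginals, and with the densities $M^nM'^nk$ and $k_1^nk_2^n$. The independence loss supplies both hypotheses. We obtain
$$k_1^nk_2^n\to k\quad\text{in probability}.\tag{5}$$

Next, compare two laws of the triple $(x_1^n,x_1'^n,x_2'^n)$. The first is its law under $\pi$. The second draws $(x_1'^n,x_2'^n)$, and then draws $x_1^n$ from its conditional law given $x_1'^n$. Both are within $o(1)$ of $\mathbb P_{(x_1^n,x_1'^n)}\otimes\mathbb P_{x_2'^n}$ in total variation. Their densities with respect to $\mathbb P_{x_1^n}\otimes\mathbb P_{(x_1'^n,x_2'^n)}$ are $M_1^nM'^nk$ and $k_1^n$. Using $M'^nk\to k$ and symmetry, we get
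$$\|k_i^n-M_i^nk\|_1\to0,\qquad\|k_i^n-M_i'^nk\|_1\to0.\tag{6}$$

Given $\delta>0$, choose conditional expectations $F,F'$ onto finite partitions of the two views with $\|Fk-k\|_1\le\delta$ and $\|F'k-k\|_1\le\delta$. The operator $F$ commutes with $M_i'^n$, and $F'$ commutes with $M_i^n$. So (6) gives
$$\|FF'k_i^n-k_i^n\|_1\le2\delta+o(1).$$
The operator $FF'$ has finite rank and $\|k_i^n\|_1=1$. Hence the sequences $(k_i^n)_n$ are precompact. Pass to a subsequence with $k_i^n\to k_i$. By (5), $k=k_1k_2$.

Define $x_i$ to be the row $k_i(x,\cdot)\in L^1(\mu')$, and $x_i'$ to be the column $k_i(\cdot,x')\in L^1(\mu)$. The pair $(x_1,x_2)$ determines $k(x,\cdot)$, and hence determines $x$ by (R3). Each $x_i$ is the limit in probability of the row $k_i^n(x,\cdot)$, which is a function of $x_i^n$. The same statements hold for the second view.

Since the independence loss tends to zero, the limits $(x_1,x_1')$ and $(x_2,x_2')$ are independent under $\pi$. They therefore form a splitting.

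For bounded continuous $f_1,f_2$, the same approximation and the independence loss give
$$M_1^n\big[f_1(x_1)f_2(x_2)\big]\to f_1(x_1)\,\mathbb Ef_2(x_2)\quad\text{in }L^1 .$$
Such products span a dense subspace, so $M_1^n\to\mathbb E[\,\cdot\mid x_1]$ strongly. The other three operators are treated in the same way. Passing to the limit in $k_i^n=M_i^nM_i'^nk$ identifies $k_i$ as the density of $(x_i,x_i')$. ∎

*Proof of part 1.* Apply Lemma 4 in both domains. This gives splittings of $A$ into $C_A,S_A$ and of $B$ into $C_B,S_B$. Denote their first-view codes by $c_A,s_A,c_B,s_B$, and the densities of $C_A,C_B$ by $\kappa_A,\kappa_B$. Convergence of the densities gives $h(C_A)\ge h(C)$.

**A coupling.** Draw first views $a$ and $b$ independently. In the $n$th model, the law of $(E^c_A(a),E^s_B(b))$ is within $\mathcal L_{adv}+\mathcal L_{ind}$ of the law of $(E^c_B(b),E^s_B(b))$. On an extended probability space, there is therefore a variable $b_n$, distributed as $b$, such that with probability tending to one
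$$E^c_B(b_n)=E^c_A(a),\qquad E^s_B(b_n)=E^s_B(b).$$
By the reconstruction loss and the first claim of Lemma 4,
$$d(\tau_n(a,b),b_n)\to0,\qquad s_B(b_n)\to s_B(b)\qquad\text{in probability}.\tag{7}$$

Independently of all these variables, couple second views $a'$ and $b_n'$ so that their common codes agree with probability tending to one. Apply (F3) to the densities of $\mathbf c_A$ and $\mathbf c_B$, using $\mathcal L_{adv}\to0$. With the second claim of Lemma 4, this gives
$$\kappa_A\big(c_A(a),c_A'(a')\big)-\kappa_B\big(c_B(b_n),c_B'(b_n')\big)\to0\quad\text{in probability}.\tag{8}$$

**The common parts are isomorphic.** The laws of $(c_A(a),c_B(b_n))$ and of $(c_A'(a'),c_B'(b_n'))$ have fixed marginals. Along a subsequence, they converge weakly to couplings $\gamma$ and $\gamma'$. By (8) and (F4),
$$\kappa_A(u,u')=\kappa_B(v,v')\quad\text{for }\gamma\otimes\gamma'\text{-almost all }((u,v),(u',v')).\tag{9}$$

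For $\gamma$-almost every $(u,v)$, the rows $\kappa_A(u,\cdot)$ and $\kappa_B(v,\cdot)$ are thus the same element of $L^1(\gamma')$. Since $C_A$ and $C_B$ are reduced, this element determines both $u$ and $v$. Hence $\gamma$ is concentrated on the graph of an invertible map $\phi$. Likewise, $\gamma'$ is concentrated on the graph of an invertible map $\phi'$.

By (9), $(\phi,\phi')$ is an isomorphism from $C_A$ to $C_B$. So $C_A$ is a common factor of size at least $h(C)$, and Thm. 3 gives $C_A\cong C$. The two splittings, aligned by $(\phi,\phi')$, form an exact model. Lemma 4 gives the convergence of the conditional expectations.

**The translations converge.** Let $g_B$ be the decoder of this exact model, so that $b_n=g_B(c_B(b_n),s_B(b_n))$. By (F4), $c_B(b_n)\to\phi(c_A(a))$ in probability. With (7), the arguments of $g_B$ converge in probability, and their law is fixed. By (F4) again,
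$$b_n\to g_B\big(\phi(c_A(a)),s_B(b)\big)=\tau(a,b)\quad\text{in probability}.$$
Since $d$ is bounded, (7) completes the proof. ∎

*Proof of part 2.* Suppose that $C$ shares no prime with either difference. In any exact model, refine the splitting of $A$ into primes. Its common part then consists of all the parts whose type occurs in $C$, and its specific part consists of the rest. By part 2 of Thm. 3, this splitting is the same in all exact models. The same holds for $B$.

The translation therefore depends only on the isomorphism $(\phi,\phi')$ between the common parts. This isomorphism is unique if $C$ has no nontrivial automorphism.

Conversely, by (R3), an automorphism of $C$ that is the identity on the first view is also the identity on the second. Composing the common encoders of $A$ with a nontrivial automorphism, and adjusting its decoders, thus gives an exact model with a different translation.

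Finally, suppose that a prime occurs both in $C$ and in one of the differences. Exchange these two copies in the corresponding domain. This gives another exact model. In the coordinates of the original model, one coordinate of the translated image is replaced by an independent copy of it. That coordinate is not constant, so the translation changes. ∎

*Proof of part 3.* Fix a countable generating algebra and a countable dense subset in each sample space. List all models with finite code alphabets whose encoders have level sets in these algebras and whose decoders take values in these subsets.

We claim that the infimum of $\mathcal J_\lambda$ over the list is at most $-h(C)$. Quantize the codes of an exact model by increasing finite partitions that generate the code spaces, using the same partitions for the common codes of both domains. The losses $\mathcal L_{adv}$ and $\mathcal L_{ind}$ remain zero. By martingale convergence, $h(\mathbf c_A)\to h(C)$, and $\mathcal L_{recon}\to0$ for suitable decoders. For fixed alphabets and decoders, $\mathcal J_\lambda$ is continuous under convergence of the encoders in probability. Each quantized model can therefore be approximated by listed ones, which proves the claim.

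For each listed model, the empirical value of $\mathcal J_\lambda$ converges in probability, uniformly over all distributions. Indeed, it is a uniformly continuous function of finitely many averages of bounded variables. Let the estimator minimize this value over an initial segment of the list that grows sufficiently slowly with $m$.

For every $\delta>0$, with probability tending to one, its output satisfies $\mathcal J_\lambda\le-h(C)+\delta$. This implies
$$\mathcal L\le\frac{h(A)+\delta}{\lambda},\qquad h(\mathbf c_A)\ge h(C)-\delta.\tag{10}$$

By part 1, for every $\eta>0$ there is an $\varepsilon>0$ such that every model with $\mathcal L\le\varepsilon$ and $h(\mathbf c_A)\ge h(C)-\varepsilon$ has a translation within $\eta$ of an exact one. Otherwise, a sequence of counterexamples would have no convergent subsequence. Taking $\delta=\varepsilon$ and $\lambda_0=(h(A)+\varepsilon)/\varepsilon$ in (10) completes the proof. ∎
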